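\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry,natbib,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill$\square$\par\vspace{5pt}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tenure and gradual turnover undo the stark effect of competition in random school choice problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the long-run performance of the Tenure-Respecting Deferred Acceptance ($TRDA$) mechanism. There are $n$ schools with a fixed number of positions each, and every teacher seeks a fixed number of schools according to a ranking. Rankings and priorities are independent and uniformly random, demand exceeds supply by $k$ positions ($1\le k\le n$), and the $b$ oldest teachers are replaced in each period. Without tenure, in the one-to-one case, a single teacher in excess is known to push the teachers' average rank to order $n/\log n$. We prove that tenure removes this effect when turnover is gradual. In a random period after two careers have elapsed, with probability arbitrarily close to one, the average rank under the $TRDA$ mechanism is $O((b+k)\log^5 n)$, and all but an arbitrarily small fraction of the jobs have rank $O((b+k)\log^2 n)$. No dynamically stable mechanism brings the typical rank below order $k/\log n$. Hence, for $b\le k$, the rank is proportional to the imbalance up to logarithmic factors. When $b$ and $k$ are bounded, the typical rank that schools give their teachers is at least of order $n/\log^2 n$, so the advantage passes from the short side of the market to the long side.
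\end{abstract}

\section{Introduction}

Public school systems reassign their teachers again and again, and a teacher who holds a position usually has the right to keep it. \cite{pereyra} models this problem with overlapping generations of teachers. \cite{abn} extend the model to teachers who work in several schools, and propose the Tenure-Respecting Deferred Acceptance mechanism ($TRDA$ from now on). They show that its outcome is dynamically stable, is best for teachers among dynamically stable matchings, and minimizes the priority claims that tenure leaves unattended. These results take the matching of the previous period as given. Over time, however, the mechanism produces the very matchings that it inherits. How good are the jobs that teachers end up with?

The static theory suggests a bleak answer whenever teachers outnumber positions. \cite{akl} consider $n$ schools with one position each and $n+1$ teachers, with uniformly random preferences and priorities. With high probability, in every stable matching, the average teacher works at a school that she ranks at about $n/\log n$ or worse, while the average school obtains a teacher that it ranks at about $\log n$ or better. They call this the \emph{stark effect of competition}. A system that ran deferred acceptance afresh in each period would suffer it in each period.

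In this paper, we show that tenure, combined with gradual turnover, removes the effect. We keep the random model of \cite{akl} and allow $q$ positions per school and $d$ jobs per teacher, with $q$ and $d$ fixed and responsive choice. Demand exceeds supply by $k$ positions, where $1\le k\le n$. In each period the $b$ oldest teachers leave and $b$ new ones enter. Preferences are reported truthfully, and neither preferences nor priorities are ever redrawn. We observe the economy in a random period after two careers have elapsed. Our main result, Theorem \ref{main}, says that with probability arbitrarily close to one the $TRDA$ mechanism gives teachers an average rank of
\[
O\big((b+k)\log^5 n\big),
\]
and gives all but an arbitrarily small fraction of the jobs a rank of $O((b+k)\log^2 n)$. With one teacher in excess and one retirement per period, the average rank thus falls from $n/\log n$ to a power of $\log n$. The population in each period is the same with and without tenure.

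Two further results complete the picture. First, for bounded $b$ and $k$, schools typically obtain teachers that they rank at order $n/\log^2 n$ or worse (Theorem \ref{schools}). Up to logarithmic factors, the two sides exchange the outcomes that they have in the static market. Second, no dynamically stable mechanism brings the teachers' typical rank below order $k/\log n$ (Theorem \ref{lower}). Therefore, for $b\le k$, competition costs teachers in proportion to its size, and the $TRDA$ mechanism is optimal in its class up to logarithmic factors. When $b$ is much larger than $k$ we do not prove a matching lower bound.

Tenure does not give this conclusion for free. A teacher's first job is at a uniformly random school, and she must climb from there by taking positions that others release. Because priorities persist, a school that is vacated repeatedly keeps passing over the same teachers. One has to rule out that a few schools circulate among the newcomers while everybody else stands still. Moreover, a teacher can block an exchange between other teachers without any change in her own job, so her opportunities are not independent of her preferences. Most of the proof deals with these two dependencies.

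The closest literature concerns the stark effect itself. \cite{pittel19} sharpens it, and \cite{caithomas} and \cite{mpv} give other proofs. \cite{kmq} show that it disappears when preference lists are shorter than $\log^2 n$, and \cite{wang} studies correlated preferences. We keep complete and independent lists. \cite{ronen} let the receiving side be loyal to its tentative partners within one run of deferred acceptance. They find that a logarithmic rank returns under almost absolute loyalty, but that the rank is still about $\sqrt n$ when a partner is replaced only by someone $n-\sqrt n\log n$ places better. In our model, tentative partners enjoy no protection, and every position that changes hands goes to the teacher with the highest priority among those who want it. All these papers study a single market.

Among dynamic models, \cite{brr} describe how stability is restored through vacancy chains, \cite{kmt} study the incentives of repeated deferred acceptance in large markets, and \cite{bmt} characterize its equilibria with a continuum of agents and finitely many schools. We know of no earlier bound on long-run ranks under tenure when the number of schools grows with the market.

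The paper is organized as follows. Section \ref{prelim} describes the model. Section \ref{moves} rewrites the $TRDA$ mechanism as a sequence of individual moves. Section \ref{ranks} contains the main result, and Section \ref{limits} the lower bound. Section \ref{final} offers final remarks. All proofs are in Appendix \ref{app}.

\section{Preliminaries}\label{prelim}

Fix two positive integers $d$ and $q$. There is a set $S$ of $n\ge2$ schools, each with $q$ positions. Teachers are indexed by integers, and those present in period $t=0,1,2,\dots$ are
\[
I^t=\{bt-m+1,\dots,bt\},\qquad 1\le b\le m .
\]
Thus $m$ teachers are present at any time, the \textbf{turnover} is $b$, and a \textbf{career} lasts at most $T=\lceil m/b\rceil$ periods. The teachers in $I^0$ enter in period $0$. The \textbf{imbalance} is $k=dm-qn$. We assume throughout that $1\le k\le n$, which gives $n/d\le m\le (q+1)n$.

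Each teacher $i$ and school $s$ have a \textbf{preference score} $u_{is}$ and a \textbf{priority score} $p_{is}$. All scores are independent, uniform on $[0,1]$, and constant over time. Lower scores are better.\footnote{This way of generating uniformly random orders goes back to \cite{knuth}. We ignore the null event that two scores are equal or that a score is $0$ or $1$.} From a set $S'\subseteq S$, teacher $i$ chooses the set $C_i(S')$ of the $\min\{d,|S'|\}$ schools with the lowest $u_{is}$. These choice functions are path-independent, so the model is a special case of that of \cite{abn}.

A \textbf{matching} $\mu$ is a set of teacher--school pairs, called \textbf{jobs}, with at most $d$ jobs per teacher and $q$ per school. We write $\mu(i)$ and $\mu(s)$ for the partners of $i$ and $s$. Teacher $i$ is \textbf{full} if $|\mu(i)|=d$, and school $s$ has a \textbf{vacancy} if $|\mu(s)|<q$. The \textbf{threshold} $x_i$ of teacher $i$ is $\max_{s\in\mu(i)}u_{is}$ if she is full, and $1$ otherwise. She \textbf{wants} $s$ if $s\notin\mu(i)$ and $u_{is}<x_i$. A matching is \textbf{non-wasteful} if nobody wants a school with a vacancy. Teacher $i$ has a \textbf{claim} against $j\in\mu(s)$ if she wants $s$ and has higher priority than $j$ at $s$. A non-wasteful matching without claims is \textbf{stable}.

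\begin{definition}
Given $\mu^{t-1}$, a matching $\mu^t$ is \textbf{dynamically stable} if (i) it is non-wasteful, (ii) $\mu^t(i)=C_i(\mu^t(i)\cup\mu^{t-1}(i))$ for each $i\in I^t$, and (iii) every claim at a school $s$ is against a teacher in $\mu^{t-1}(s)$.
\end{definition}

In period $t$, the \textbf{derived priority} of $s$ places the teachers in $\mu^{t-1}(s)$ first, and otherwise follows the priority scores. The \textbf{$\boldsymbol{TRDA}$ mechanism} applies teacher-proposing deferred acceptance to the derived priorities. We take $\mu^{-1}$ to be empty. The outcome $\mu^*$ is dynamically stable \citep[Theorem 1]{abn}. It is also stable for the derived priorities, and $\mu^*(i)=C_i(\mu^*(i)\cup\nu(i))$ for each teacher $i$ and each matching $\nu$ that is stable for them \citep{roth}.

The \textbf{rank} of a job $(i,s)$ is the number of schools $s'$ with $u_{is'}\le u_{is}$. Its \textbf{school rank} in period $t$ is the number of teachers $j\in I^t$ with $p_{js}\le p_{is}$. Averages are taken over the jobs of the matching.\footnote{A non-wasteful matching leaves $O(k)$ teachers without a job. Counting them with rank $n+1$ would add $O(k)$ to the average and would not affect our upper bound.} Logarithms are natural.

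If tenure is ignored, every period is a static random market, and the following benchmark applies.

\begin{theorem}[\citealp{akl}]\label{static}
Let $d=q=k=1$ and fix $\eps>0$. With probability tending to one as $n\to\infty$, every stable matching has average rank at least $(1-\eps)n/\log n$ and average school rank at most $(1+\eps)\log n$.
\end{theorem}

\section{The $TRDA$ mechanism as a sequence of moves}\label{moves}

To follow the economy over time, it is convenient to compute the $TRDA$ outcome by improving the inherited matching. Consider any matching. The \textbf{candidate} $a(s)$ of school $s$ is the teacher with the lowest priority score at $s$ among those who want $s$. The \textbf{cutoff} of $s$ is her score $p(s)=p_{a(s)s}$. If nobody wants $s$, there is no candidate and $p(s)=1$. If $a(s)$ exists and is full, let $g(s)$ be the worst school that she holds. Otherwise $g(s)$ is undefined. In a \textbf{move} at $s$, teacher $a(s)$ takes $s$ and, if she was full, gives up $g(s)$.

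Fix an order of the schools, and an order of all possible cycles of schools in which shorter cycles come first. Table \ref{proc} presents the procedure. Its first step follows the vacancy chains of \cite{brr}. Its second step eliminates a rotation in the sense of \cite{irving}, or a stable improvement cycle in the sense of \cite{erdil}.

\begin{table}[ht]
\centering
\begin{tabular}{l p{11cm}}\hline
\textbf{Input:} & The jobs of $\mu^{t-1}$ held by teachers in $I^t$.\\
\textbf{Output:} & A matching for period $t$.\\[6pt]
\textbf{Step 1} & If some wanted school has a vacancy, make the move at the first such school and start again.\\
\textbf{Step 2} & Otherwise, if $g$ has a cycle, make the moves at all schools of the first cycle simultaneously and return to Step 1. If $g$ has no cycle, stop.\\ \hline
\end{tabular}
\caption{The improvement procedure}\label{proc}
\end{table}

Distinct schools on a cycle have distinct candidates, so each of them gains one teacher and loses one. We call each state visited by the procedure, including the first and the last of a period, a \textbf{moment}. Over a teacher's career, her threshold never rises and the set of schools that she wants only shrinks. Once she gives up $s$, her threshold stays below $u_{is}$.

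\begin{lemma}\label{same}
The improvement procedure ends at the outcome of the $TRDA$ mechanism.
\end{lemma}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

The next example shows why the procedure cannot be analyzed one teacher at a time.

\begin{example}\label{ex}
Let $d=q=1$. Teachers $i_1$ and $i_2$ hold $s_1$ and $s_2$, the holder of $s_3$ has just retired, and $i_3$ and $i_4$ have no job. Preferences and priorities, from best to worst, are as follows.
\begin{center}
\begin{tabular}{cccc}
$i_1$&$i_2$&$i_3$&$i_4$\\\hline
$s_2$&$s_1$&$s_1$&$s_3$\\
$s_1$&$s_2$&$s_3$&$s_2$\\
$s_3$&$s_3$&$s_2$&$s_1$\\
&&&
\end{tabular}\hspace{40pt}
\begin{tabular}{ccc}
$s_1$&$s_2$&$s_3$\\\hline
$i_1$&$i_2$&$i_3$\\
$i_3$&$i_1$&$i_4$\\
$i_2$&$i_3$&$i_1$\\
$i_4$&$i_4$&$i_2$
\end{tabular}
\end{center}
Teacher $i_3$ moves to $s_3$. Then $g(s_2)=s_1$, $g(s_1)=s_3$, and $g(s_3)$ is undefined, so the procedure stops. If $i_3$ ranked $s_3$ first, she would obtain the same job, but $i_1$ and $i_2$ would exchange schools. Her interest in a school that she does not obtain therefore affects all later periods.\hfill$\Diamond$
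\end{example}

Although careers may be very long, teachers seldom move.

\begin{lemma}\label{few}
The expected number of moves that a teacher makes during her career is at most $d(2+\log n)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\section{Long-run ranks under the $TRDA$ mechanism}\label{ranks}

We say that $t$ is a \textbf{random late period} if it is drawn uniformly, independently of the scores, from an interval of at least $T$ consecutive periods that begins no earlier than period $2T$. The interval may be arbitrarily long. Our main result is the following.

\begin{theorem}\label{main}
There is a constant $K$, depending only on $d$ and $q$, with the following property. Let $1\le k\le n$, $1\le b\le m$ and $\eps\in(0,1)$, and let $t$ be a random late period. With probability at least $1-\eps$, the $TRDA$ matching of period $t$ satisfies:
\begin{enumerate}[(i)]
\item the average rank is at most $K\eps^{-3}(b+k)\log^5 n$;
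\item all but a fraction $\eps$ of the jobs have rank at most $K\eps^{-4}(b+k)\log^2 n$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

Turnover need not be extremely slow for the bound to matter. For $d=q=k=1$ and fixed $\eps$, the bound in (i) is $o(n/\log n)$ as soon as $T/\log^6 n\to\infty$. Some dependence on $b$ is unavoidable, since for $b=m$ nobody has tenure and Theorem \ref{static} applies.

The proof has two parts, which we describe ignoring logarithms. The first (Lemma \ref{hire}) shows that some school must reach a cutoff of order $1/(b+k)$. Indeed, most of the last $b+2k$ entrants have found a job, and few moves have taken place since they arrived. This is unlikely if all cutoffs have been much smaller.

The second part (Lemma \ref{core}) shows that one such school is enough to conclude that teachers of every seniority are well placed. The school has passed over many recent entrants, including a few who rank it very highly. These few must have found something even better, so many opportunities must have arisen since they entered. Older teachers were present for all of those opportunities, and their thresholds must then be low as well. Because of Example \ref{ex}, the opportunities have to include exchanges that were blocked, and these can involve schools at which nothing ever moves. The key observation is that all the relevant schools can be reconstructed from a short list, whose length is governed by the number of moves. This makes a union bound possible.

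Few teacher--school pairs rank each other highly, so the teachers' gain must be paid for by the schools. This is the reasoning behind the law of the hyperbola of \cite{pittel92}.

\begin{theorem}\label{schools}
There is a constant $c>0$, depending only on $d$ and $q$, such that under the assumptions of Theorem \ref{main}, with probability at least $1-\eps$, all but a fraction $\eps$ of the jobs of the $TRDA$ matching have school rank at least
\[
\frac{c\,\eps^6\, n}{(b+k)\log^2 n}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

For $b=d=q=k=1$, Theorems \ref{main} and \ref{schools} reverse both conclusions of Theorem \ref{static}, up to logarithmic factors.

\section{A limit for all dynamically stable mechanisms}\label{limits}

The $TRDA$ mechanism is best for teachers within each period, but another mechanism might leave better matchings to later periods. The next result limits what can be gained in this way. It covers every sequence of dynamically stable matchings, even one chosen with knowledge of all future entrants.

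\begin{theorem}\label{lower}
There is a constant $c>0$, depending only on $d$ and $q$, with the following property. Let $1\le k\le n$, $1\le b\le m$, $\eps\in(0,1)$ and $t\ge T$. With probability at least $1-\eps$, for every sequence $\mu^0,\dots,\mu^t$ of dynamically stable matchings, all but a fraction $\eps$ of the jobs of $\mu^t$ have rank at least $c\,\eps^3k/\log n$.
\end{theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

Thus, when $b\le k$, the typical rank under the $TRDA$ mechanism lies between orders $k/\log n$ and $k\log^2 n$.

\section{Final remarks}\label{final}

Tenure is usually treated as a constraint, whose cost is that some claims go unattended. In the random model with gradual turnover and a small imbalance, it also gives teachers far better jobs than any stable matching does in the one-to-one benchmark. The number of claims remains modest. A teacher can only have a claim at a school that she wants, and the proof of Theorem \ref{main} shows that, with probability at least $1-\eps$, there are at most $K\eps^{-3}n(b+k)\log^5 n$ such teacher--school pairs. For bounded $b$ and $k$, this is a vanishing fraction of all pairs.

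The gain does not rely on the exchanges in Step 2 of the procedure. If that step is dropped, the procedure only follows vacancy chains and still produces a dynamically stable matching. The proof of Theorem \ref{main} then goes through when only schools with a vacancy are inspected. We do not know whether the theorem holds for every dynamically stable mechanism.

Several other questions remain open. We have not determined the exact powers of $\log n$, nor whether the term $b$ is of the right order when $k\ll b\ll n$. Our choice functions are responsive, and the proof uses that a full teacher gives up the same school whichever new school she takes. General path-independent choice functions lack this property. Finally, the $TRDA$ mechanism can be manipulated over time \citep{pereyra,abn}, and we have assumed truthful reports.

\appendix
\section{Appendix}\label{app}

Throughout, $K$ and $c$ are positive constants that depend only on $d$ and $q$ and may change from line to line. For bounded $n$, Theorems \ref{main}--\ref{lower} hold by the choice of constants, so we assume that $n$ is large. For a nonnegative vector $z$, we write $|z|$ for the sum of its coordinates.

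Since $k\ge1$, some teacher is not full. At a non-wasteful matching, she works at every school with a vacancy. Hence
\begin{equation}\label{jobs}
\text{fewer than $d$ schools have a vacancy, and there are at least $n/2$ jobs.}
\end{equation}

\begin{proof}[Proof of Lemma \ref{same}]
Every move shrinks the set of schools that the mover wants, so the procedure ends, say at $\nu$. Suppose that $i$ wants $s$ at $\nu$. Then $s$ has no vacancy. Also, $i$ wanted $s$ throughout the period, so $i\notin\mu^{t-1}(s)$. Each $j\in\nu(s)$ either belongs to $\mu^{t-1}(s)$ or was the candidate of $s$ while $i$ wanted it. In both cases $j$ has higher derived priority than $i$. Thus $\nu$ is stable for the derived priorities.

Let $\mu^*$ be the $TRDA$ outcome, so that $\mu^*(i)=C_i(\mu^*(i)\cup\nu(i))$ for each $i$. If $(i,s)\in\mu^*\setminus\nu$, then $i$ wants $s$ at $\nu$, and so $s$ has no vacancy at $\nu$. Hence $|\mu^*(s)|\le|\nu(s)|$ for each $s$, while $|\mu^*(i)|\ge|\nu(i)|$ for each $i$. Counting jobs shows that these are all equalities. Therefore, a teacher with $\mu^*(i)\ne\nu(i)$ is full, and her worst school at $\nu$ is not in $\mu^*(i)$.

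Suppose that $S'=\{s:\mu^*(s)\ne\nu(s)\}$ is nonempty. Take $s\in S'$ and $j\in\mu^*(s)\setminus\nu(s)$. Since $j$ wants $s$ at $\nu$, there is a candidate $i=a(s)$ at $\nu$. If $\mu^*(i)=\nu(i)$, then $i\neq j$ and $i$ wants $s$ at $\mu^*$. Moreover, $p_{is}<p_{js}$ and neither teacher is in $\mu^{t-1}(s)$, which contradicts the stability of $\mu^*$. So $\mu^*(i)\neq\nu(i)$, and $g(s)$ is defined and lies in $S'$. Then $g$ has a cycle at $\nu$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{few}]
Fix teacher $i$ and condition on all scores other than her preference scores. The procedure does not use her ranking until she is full. After each move that leaves her full, it only needs her worst school and the set $B$ of schools that she ranks above it. Reveal only this information, starting from $B=S$. By induction, her order on the current set $B$ is uniform given what has been revealed.

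If she makes another move that leaves her full, she then holds a $d$-subset of $B$ that is determined by the revealed information. Let $\rho$ be the rank of its worst element. For $d\le j\le|B|$,
\[
\Pr(\rho=j\mid\rho\le j)=\binom{j-1}{d-1}\Big/\binom{j}{d}=\frac dj .
\]
The successive values of $\rho$ decrease strictly. Applying the formula to the first one that is at most $j$, we see that the value $j$ occurs with probability at most $d/j$. So she makes at most $d-1+\sum_{j\le n}d/j\le d(2+\log n)$ moves in expectation.
\end{proof}

Given $t$, the \emph{last $j$ periods} are $t-j+1,\dots,t$, and $M_j$ is the number of moves made in them. Let $t$ be a random late period, drawn from an interval of length $H\ge T$, and let $j\le2T$. Each move is counted in $M_j$ for at most $j$ values of $t$. The periods involved form an interval of length at most $3H$, during which at most $m+3bH\le4bH$ teachers are present. By Lemma \ref{few},
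\begin{equation}\label{mean}
\mathbb E[M_j]\le Kbj\log n .
\end{equation}

We use two standard tail bounds for a finite sequence of $0$--$1$ variables $\xi_1,\xi_2,\dots$. If the conditional probability of $\xi_j=1$ given the past is at most $\lambda_j$, where $\lambda_j$ is determined by the past, then
\begin{equation}\label{up}
\Pr\Big(\sum\xi_j>2\sum\lambda_j+\alpha\Big)\le e^{-\alpha}.
\end{equation}
This holds because $\exp\sum(\xi_j-2\lambda_j)$ is a supermartingale. If the variables are independent and their sum has mean $\lambda$, then $\mathbb E\exp(-\sum\xi_j)\le e^{-\lambda/2}$, and so
\begin{equation}\label{down}
\Pr\Big(\sum\xi_j\le\alpha\Big)\le e^{\alpha-\lambda/2}.
\end{equation}

Let $G$ be a set of teachers. A pair $(z,Y)\in[0,1]^G\times[0,1]^S$ is \textbf{clear} if, for each $i\in G$, at most $d$ schools satisfy both $u_{is}<z_i$ and $p_{is}<Y_s$. Lowering coordinates keeps a pair clear.

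\begin{lemma}\label{clear}
Let $\mathcal F$ be a finite family of pairs $(z,Y)$ that is independent of the scores of $G$, and in which each $z$ has at most $\kappa$ nonzero coordinates. With probability at least $1-n^{-5}$, every clear pair in $\mathcal F$ satisfies
\[
|z|\,|Y|\le2\big(d\kappa+\log|\mathcal F|+5\log n\big).
\]
\end{lemma}
\begin{proof}
For a fixed pair, the number of $(i,s)$ with $u_{is}<z_i$ and $p_{is}<Y_s$ is a sum of independent $0$--$1$ variables with mean $|z||Y|$. If the pair is clear, this number is at most $d\kappa$. Apply \eqref{down} and a union bound.
\end{proof}

The next two lemmata are the two parts of the proof of Theorem \ref{main}. In both, $t$ is a fixed period.

\begin{lemma}\label{hire}
Let $h=\lceil2k/b\rceil$, and assume $bh\le m$ and $t\ge h$. Let $M\ge bh$ and $y\in(0,1)$. Let $\mathcal E$ be the event that $M_h\le M$ and that all cutoffs are at most $y$ at all moments of the last $h$ periods. Then $\Pr(\mathcal E)\le KMy$.
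\end{lemma}
\begin{proof}
Fix a teacher $i$ who enters in one of the last $h$ periods, and condition on the scores of all other teachers. Define a \emph{reference run} that starts from the matching inherited by her entry period and continues through period $t$. It follows the procedure with two changes: teacher $i$ is deleted, and cycles of length greater than $M$ are disregarded. It is halted once it has made more than $M$ moves, so it makes at most $2M$.

Let $Z$ be the set of schools at which the reference run makes a move or has a vacancy at some moment. Vacancies are inherited or come from retirements or moves. So, by \eqref{jobs},
\[
|Z|\le2M+(d+dbh+2M)\le KM .
\]
The set $Z$ does not depend on the scores of $i$. Hence, with probability at least $1-KMy$, we have $p_{is}>y$ for all $s\in Z$.

\smallskip
\noindent\textbf{Claim: if this event and $\boldsymbol{\mathcal E}$ both occur, the actual run coincides with the reference run.} Suppose that they coincide up to some moment. Then $i$ has no job, and the reference run has not been halted. Each $s\in Z$ has actual cutoff at most $y<p_{is}$, so it has a candidate other than $i$, who is the same in both runs. If some school has a vacancy, both runs therefore make the same move.

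Assume that no school has a vacancy. Since $i$ is not full, she is not a candidate on any actual cycle, so every actual cycle is also a cycle in the reference run. If the reference run carries out a cycle, that cycle lies in $Z$ and is thus an actual cycle. As shorter cycles come first, it is the first actual cycle. If the reference run ends the period, every actual cycle has length greater than $M$. Carrying one out would contradict $\mathcal E$, so there is none, and the actual run ends the period too. This proves the claim.

\smallskip
It follows that $\Pr(\mathcal E\text{ and }\mu^t(i)\ne\emptyset)\le KMy$. On $\mathcal E$, every school is wanted at $\mu^t$, so all positions are filled and at most $k\le bh/2$ teachers have no job. Summing over the $bh$ entrants gives $(bh/2)\Pr(\mathcal E)\le bh\,KMy$.
\end{proof}

From now on, $z_i$ denotes the threshold of teacher $i$ at the $TRDA$ matching $\mu^t$.

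\begin{lemma}\label{core}
Let $\ell\ge1$ be an integer and $N=b\ell$, and assume $2N<m$ and $t\ge4\ell$. Let $G$ be the set of teachers in $I^t$ who entered by period $t-2\ell$, and let $G'$ consist of those in $G$ who entered after period $t-4\ell$. Let $y\in(0,1)$. With probability at least $1-n^{-2}$, if some cutoff exceeds $y$ at some moment of the last $\ell$ periods, then
\begin{equation}\label{two}
\sum_{i\in G}z_i\le\frac{Kn\log n}{Ny}\qquad\text{and}\qquad\sum_{i\in G'}z_i\le\frac{K(N+M_{4\ell})\log^2n}{Ny}.
\end{equation}
\end{lemma}
\begin{proof}
Put $D=\lceil20\log n\rceil$ and $\theta=6D/(Ny)$. If $\theta>1$, both bounds follow from $|G|\le m$ and $|G'|\le2N$. Assume $\theta\le1$.

Fix a school $s^*$. The $N$ teachers who enter in periods $t-2\ell+1,\dots,t-\ell$ are all in $I^t$. By \eqref{down}, except with probability $e^{-D}$, at least $D+q\le 2D$ of them satisfy
\[
u_{is^*}\le\theta\quad\text{and}\quad p_{is^*}\le y .
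\]
Let $J$ consist of the first $D+q$ such teachers. Reveal all scores at $s^*$ and all scores of teachers outside $J$. The remaining scores are still independent and uniform.

\medskip
\noindent\textbf{Step 1: running the procedure while revealing little about $\boldsymbol J$.} Define $a^\circ$, $p^\circ$ and $g^\circ$ like $a$, $p$ and $g$, but ignoring the teachers in $J$ when choosing candidates. At each moment of the last $2\ell$ periods, we \emph{inspect}:
\begin{enumerate}[(a)]
\item every school with a vacancy;
\item every school on a cycle of $g^\circ$;
\item the schools $s,g^\circ(s),g^\circ(g^\circ(s)),\dots$, for each $s$ that employs a member of $J$.
\end{enumerate}
To inspect $s\ne s^*$, let $\eta$ be the smallest of $1,\frac12,\frac14,\dots$ with $\eta\ge p^\circ(s)$. For each $i\in J$, whether or not she has entered yet, ask whether $p_{is}\le\eta$, unless the answer is already known. If it is yes, reveal $u_{is}$ and $p_{is}$, and call $(i,s)$ \emph{discovered}. Inspecting $s^*$ requires no questions.

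The answers suffice to run the procedure. Assume inductively that each job held by a member of $J$ is discovered or is at $s^*$, so that all thresholds are known. The answers then determine $a(s)$ and $g(s)$ at each inspected school. Furthermore, every cycle of $g$ consists of inspected schools. Indeed, if $a(s)\notin J$ then $g(s)=g^\circ(s)$, and if $a(s)\in J$ then $g(s)$ employs a member of $J$. So a cycle of $g$ is either a cycle of $g^\circ$ or a union of paths as in (c). Thus the next step of the procedure is known and its moves are at inspected schools, which preserves the inductive assumption.

Let $Y_s$ be the largest value of $p^\circ(s)$ at an inspection of $s$, with $Y_s=0$ if there is none, and put $F=|Y|$. Suppose that a question is asked at level $\eta$ when only $p_{is}>\eta_0$ is known, where $0\le\eta_0<\eta$. The answer is yes with probability $(\eta-\eta_0)/(1-\eta_0)\le\eta$. It is yes with $u_{is}\le\theta$ with probability at most $\theta\eta$. The levels asked about one pair $(i,s)$ are distinct powers of $\frac12$, each at most $2Y_s$, so they add up to at most $4Y_s$.

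Let $\Delta$ be the number of discovered pairs, and $\Delta_\theta$ the number of those with $u_{is}\le\theta$. By \eqref{up}, except with probability $2e^{-D/2}$,
\begin{equation}\label{disc}
\Delta\le16DF+D/2\qquad\text{and}\qquad\Delta_\theta\le16\theta DF+D/2 .
\end{equation}
A union bound shows that, with probability at least $1-3n^{-9}$, the set $J$ exists and \eqref{disc} holds for every choice of $s^*$. We work on this event.

Now let $s^*$ be a school whose cutoff exceeds $y$ at some moment of the last $\ell$ periods. At that moment, all members of $J$ are present and none wants $s^*$. At most $q$ of them work there. Each of the others holds a school that she prefers to $s^*$, and this job is a discovered pair with $u_{is}\le\theta$. Hence $\Delta_\theta\ge D$, and \eqref{disc} gives
\begin{equation}\label{large}
F\ge\frac1{32\theta}\ge\frac1{32}\qquad\text{and}\qquad\Delta\le32DF .
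\end{equation}

\medskip
\noindent\textbf{Step 2: the pair $\boldsymbol{((z_i)_{i\in G},Y)}$ is clear.} Let $i\in G$, $u_{is}<z_i$ and $p_{is}<Y_s$. Teacher $i$ is outside $J$ and is present at every inspection. At the inspection where $p^\circ(s)=Y_s$, she does not want $s$, although her threshold is at least $z_i>u_{is}$. So she holds $s$ at that moment. Since $u_{is}<z_i$, she still holds it at $\mu^t$. There are at most $d$ such schools.

\medskip
\noindent\textbf{Step 3: the first bound.} Let $X=\sum_{i\in G}z_i$. We may assume $X\ge1$, since $Ny\le Kn$. Let $\alpha$ and $\beta$ be the largest powers of $\frac12$ that do not exceed $X/(2m)$ and $F/(2n)$, respectively. Both are at least $n^{-2}$. Round each $z_i$ down to a multiple of $\alpha$ and each $Y_s$ down to a multiple of $\beta$.

The resulting pair $(z',Y')$ is clear, with $|z'|\ge X/2$ and $|Y'|\ge F/2$. The vectors $z'/\alpha$ and $Y'/\beta$ are nonnegative and integral, with sums at most $4m$ and $4n$. So $(z',Y')$ belongs to a fixed family of at most $K(\log n)^2\,2^{5m+5n}\le e^{Kn}$ pairs. Outside an event of probability $n^{-5}$, which does not depend on $s^*$, Lemma \ref{clear} gives $XF\le Kn$. By \eqref{large}, $X\le Kn\theta$, which is the first bound in \eqref{two}.

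\medskip
\noindent\textbf{Step 4: the structure of the inspected schools.} Put $L=N+M_{4\ell}$. A \emph{stayer} is a teacher in $I^{t-4\ell}\cap I^t$ who makes no move in the last $4\ell$ periods. No stayer belongs to $J$. Let $V$ be the set of schools that, at $\mu^{t-4\ell}$, have a vacancy or employ a teacher who is not a stayer. By \eqref{jobs}, $|V|\le d+d(4N+M_{4\ell})\le KL$. A school outside $V$ employs the same $q$ stayers throughout these periods.

The set of schools that a stayer wants is constant during these periods. If some stayer wants $s$, consider the one with the lowest priority score at $s$. Let $w(s)$ be that score and, if she is full, let $\pi(s)$ be her worst school. The objects $V$, $w$ and $\pi$ are determined by the set of stayers and by the scores of the teachers who entered by period $t-4\ell$.

Call $s$ \emph{tight} if, at some inspection of $s$, the school $g^\circ(s)$ is defined and lies outside $V$. At that inspection $a^\circ(s)$ is a stayer, so $g^\circ(s)=\pi(s)$ and $p^\circ(s)=w(s)$. Since $p^\circ(s)\le w(s)$ at every inspection, a tight school has $Y_s=w(s)$.

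For $v\in V$, follow $v,\pi(v),\pi(\pi(v)),\dots$ until a school is repeated or is not tight. Let $P_v$ be the set of tight schools visited, and let $e_v$ be the final school if it is not tight. An \emph{idle cycle} is a set of schools, disjoint from $V$, that forms a cycle of $g^\circ$ at some moment of the last $2\ell$ periods. Its schools are tight, so it is a cycle of $\pi$. In particular, distinct idle cycles are disjoint. Let $\gamma$ be their number.

\smallskip
\noindent\textbf{Claim 1: every inspected school lies in some $\boldsymbol{P_v}$, is some $\boldsymbol{e_v}$, or lies on an idle cycle.} This is immediate for schools in $V$. A school $s\notin V$ is inspected under (b) or (c), and the paths in (c) start in $V$. Unless $s$ is on an idle cycle, some school of $V$ precedes it on its cycle or path. Let $v$ be the last such school. Every school from $v$ up to the predecessor of $s$ is inspected and has its image under $g^\circ$ outside $V$. So these schools are tight and $g^\circ=\pi$ on them. Hence $s\in P_v$ or $s=e_v$.

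\smallskip
\noindent\textbf{Claim 2: $\boldsymbol{\gamma\le\Delta+1}$.} It suffices to show that each idle cycle contains $s^*$ or a school of a discovered pair. Suppose that one does not. At a moment when it is a cycle of $g^\circ$, we have $p_{is}>p^\circ(s)$ for all $i\in J$ and all $s$ on it. So it is a cycle of $g$, and its candidates are stayers. During the rest of that period, stayers keep their jobs and nobody starts to want a school. It is therefore still a cycle of $g$ when the procedure stops, a contradiction.

\medskip
\noindent\textbf{Step 5: the second bound.} Record the following data, rounding real numbers down to multiples of $n^{-2}$:
\begin{enumerate}[(i)]
\item the teachers in $I^{t-4\ell}\cap I^t$ who move in the last $4\ell$ periods;
\item for each $v\in V$, the number $|P_v|$ and, if $e_v$ exists, the rounded value of $Y_{e_v}$;
\item one school from each idle cycle;
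\item the rounded value of $z_i$ for each $i\in G'$.
\end{enumerate}
The record is a word over an alphabet of at most $n^3$ symbols. Its length is at most $K(L+\gamma)$, and also at most $n^2$.

Given the scores of the teachers who entered by period $t-4\ell$, item (i) determines $V$, $w$ and $\pi$. Items (ii) and (iii) then determine the sets $P_v$, the schools $e_v$ and the idle cycles. Define $Y'_s=w(s)$ on the sets $P_v$ and the idle cycles, let $Y'_{e_v}$ be the recorded value, and put $Y'_s=0$ elsewhere. Let $z'$ be the vector in (iv). By Claim 1 and Step 2, the pair $(z',Y')$ is clear for $G'$, and
\[
|z'|\ge\sum_{i\in G'}z_i-1,\qquad|Y'|\ge F-1/n\ge F/2 .
\]

For $1\le j\le n^2$, let $\mathcal F_j$ be the family of pairs obtained in this way from all well-formed words of length at most $j$. Then $\log|\mathcal F_j|\le Kj\log n$. The family depends only on the scores of teachers who entered by period $t-4\ell$, so it is independent of the scores of $G'$ and is the same for every $s^*$. Apply Lemma \ref{clear} to each $\mathcal F_j$, with $\kappa=2N$. Outside an event of probability $n^{-3}$,
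\[
\Big(\sum_{i\in G'}z_i-1\Big)F\le K(L+\gamma)\log n\le K(L+F\log n)\log n,
\]
where the last inequality uses Claim 2 and \eqref{large}. Dividing by $F\ge1/(32\theta)$,
\[
\sum_{i\in G'}z_i\le KL\theta\log n+K\log^2n\le\frac{KL\log^2n}{Ny},
\]
because $L\ge N$ and $y<1$. The exceptional events have total probability at most $3n^{-9}+n^{-5}+n^{-3}\le n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Ranks never exceed $n$, so we may assume that $b+k\le c_0\eps^3n$ for a small constant $c_0$. In particular, $\eps\ge n^{-1/3}$. Let $h=\lceil2k/b\rceil$, so that $bh\le2(b+k)$. Lemmata \ref{hire} and \ref{core} hold for each value of $t$, and hence also for a random late period.

By \eqref{mean} and Markov's inequality, there is a number $M=K\eps^{-1}(b+k)\log n\ge bh$ with $\Pr(M_h>M)\le\eps/4$. Choose $y=c\eps/M$ so that the bound in Lemma \ref{hire} is at most $\eps/4$. Then
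\begin{equation}\label{y}
1/y\le K\eps^{-2}(b+k)\log n,
\end{equation}
and with probability at least $1-\eps/2$ some cutoff exceeds $y$ during the last $h$ periods.

Let $\mathcal L$ be the set of numbers $\ell\in\{h,2h,4h,\dots\}$ with $2b\ell<m$. It has at most $K\log n$ elements, and each satisfies $4\ell\le2T\le t$. Except with probability $Kn^{-2}\log n$, the conclusion of Lemma \ref{core} holds for all $\ell\in\mathcal L$. By \eqref{mean} and Markov's inequality, except with probability $\eps/4$,
\begin{equation}\label{sum}
\sum_{\ell\in\mathcal L}\frac{b\ell+M_{4\ell}}{b\ell}\le K\eps^{-1}\log^2n .
\end{equation}
Finally, apply \eqref{up} to the number of schools with $u_{is}\le j/n$, for each $i\in I^t$ and $j\le n$. Except with probability $n^{-2}$, every $i\in I^t$ satisfies
\begin{equation}\label{rank}
|\{s:u_{is}\le z_i\}|\le2nz_i+K\log n .
\end{equation}
This bounds the rank of each of her jobs. All these events hold together with probability at least $1-\eps$, and on them \eqref{two} holds for every $\ell\in\mathcal L$.

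\smallskip
\noindent\textbf{Part (i).} As $\ell$ ranges over $\mathcal L$, the sets $G'$ cover all of $I^t$ except its $2bh$ youngest members. By the second bound in \eqref{two}, together with \eqref{y} and \eqref{sum},
\[
\sum_{i\in I^t}z_i\le2bh+\frac{K\log^4n}{\eps y}\le K\eps^{-3}(b+k)\log^5n .
\]
By \eqref{rank}, the ranks of all jobs add up to at most $K\eps^{-3}n(b+k)\log^5n$. By \eqref{jobs}, there are at least $n/2$ jobs, and (i) follows.

\smallskip
\noindent\textbf{Part (ii).} Take the largest $\ell\in\{h,2h,4h,\dots\}$ with $2b\ell\le\eps n/(4d)$. It exists because $c_0$ is small, it belongs to $\mathcal L$, and $b\ell>\eps n/(16d)$. The $2b\ell$ teachers outside $G$ hold at most $\eps n/4$ jobs. By the first bound in \eqref{two} and by \eqref{rank}, the ranks of the jobs held by $G$ add up to at most $Kn\log n/(\eps y)$. So at most $\eps n/4$ of those jobs have rank greater than $K\log n/(\eps^2y)$. Now (ii) follows from \eqref{jobs} and \eqref{y}.
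\end{proof}

\begin{proof}[Proof of Theorem \ref{schools}]
Let $r$ be the bound in Theorem \ref{main}(ii) with $\eps/2$ in place of $\eps$, and put $r'=\eps^2n/(8r)$. The expected number of pairs in $I^t\times S$ with rank at most $r$ and school rank at most $r'$ is at most $mn(r/n)(r'/m)=\eps^2n/8$. With probability at least $1-\eps/2$, there are at most $\eps n/4$ such pairs. By \eqref{jobs}, they include at most a fraction $\eps/2$ of the jobs. Theorem \ref{main}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We may assume that $\eps^3k\ge K_0\log n$ for a large constant $K_0$, since otherwise the bound is at most $1$ for small $c$. Consider any sequence of dynamically stable matchings.

In each period, at least $k/d$ teachers are not full. A teacher who stays never holds fewer jobs than before and, as long as she is not full, keeps all her jobs. By \eqref{jobs}, the total number of jobs held by the teachers who stay rises by at most $db+dq$ from one period to the next. Counting retirements as well, at most $3dqb$ teachers leave the set of teachers who are not full.

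Split the last $T$ periods into blocks of $\lceil k/(6d^2qb)\rceil$ consecutive periods, with one block possibly shorter. There are at most $Kn/k$ blocks. For each block, there is a set $U$ of $\kappa=\lceil k/(2d)\rceil$ teachers who are present and not full at every matching of the block.

Let $\delta\in(0,1)$ be a small constant multiple of $\eps$, put $\sigma=\lceil\delta k\rceil$, and let $y=K_1\log n/(\delta k)$ for a large constant $K_1$. Taking $K_0$ large enough ensures $y<1$. Suppose that, at each of $\sigma$ distinct schools, some job $(i,s)$ with $p_{is}>y$ is created during a given block. Let $B$ be the set of these schools. In the period when $(i,s)$ is created, nobody has a claim against $i$ at $s$. So each $j\in U$ either has $p_{js}>y$, or holds $s$ then and until the end of the block. Therefore $(\mathbf 1_U,\,y\mathbf 1_B)$ is clear.

For a given block there are at most $m^\kappa n^\sigma$ pairs of this form. By Lemma \ref{clear} and a union bound over the blocks, except with probability $Kn^{-4}$, any such clear pair satisfies
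\[
\kappa\sigma y\le K(\kappa+\sigma)\log n .
\]
This is false when $K_1$ is large. So, outside that event and for every sequence, each block creates jobs with $p_{is}>y$ at no more than $\sigma-1\le\delta k$ schools. Every job of $\mu^t$ was created in the last $T$ periods. Hence at most $K\delta n\le\eps n/4$ jobs of $\mu^t$ have $p_{is}>y$.

Finally, let $r=c\eps^2/y$. The expected number of pairs in $I^t\times S$ with $p_{is}\le y$ and rank at most $r$ is at most $mry$. For small $c$, there are at most $\eps n/4$ such pairs with probability at least $1-\eps/2$. Since $Kn^{-4}\le\eps/2$, with probability at least $1-\eps$ every sequence has at most $\eps n/2$ jobs of rank at most $r$ in period $t$. As $r\ge c\eps^3k/\log n$, the theorem follows from \eqref{jobs}.
\end{proof}

\end{document}
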